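# On the number of linear convolutions in combinatorial problems of majority choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ nonnegative linear criteria on a family of nonempty subsets of an $m$-element set, where every element has a positive cost in some criterion. Suppose that no scalar problem with positive weights on this family has more than $B$ solutions within a factor $2+\varepsilon$ of the optimum. We prove that there are $(2B)^{O_\varepsilon(\log m)}$ linear convolutions of the untransformed criteria such that every majority efficient solution is within this factor of the optimum for one of them. The number of majority efficient solutions obeys a bound of the same form. Neither bound depends on $n$, and the order $\log m$ of the exponent cannot be lowered, already for $B=m^2$. For the cuts of a connected graph with $q$ vertices, there are at most $q^{10}$ majority efficient solutions, whatever the number of criteria.

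## 1 Introduction

A linear convolution of criteria turns a vector problem into a scalar one. In linear and convex programming this loses essentially nothing [1,2]. In discrete problems it can miss efficient solutions [3], which may be recovered by transforming the criteria first [4,5].

Emelichev and Pashkevich [6] studied this question for majority choice. They proved that a majority efficient solution minimizes a linear convolution if distinct values of each nonnegative criterion differ by a factor of at least 2. They also showed that powers and exponentials of the criteria create such gaps. Their factor 2 does not depend on the number $n$ of criteria, whereas the corresponding factor for the Pareto set is $n$.

Two obstacles separate these results from the use of scalar algorithms. The weights in [6] are reciprocal to the values of the solution being sought, so they form an unknown point of an $n$-dimensional space. Moreover, the transformations destroy the linearity on which combinatorial algorithms rely. We therefore ask how many convolutions of the original criteria are needed to reach all majority efficient solutions, when near-optimal solutions of each convolution are also inspected.

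The closest earlier work concerns the Pareto set. Convolutions approximate that set within a factor $n$ (see [7]). Armon and Zwick [8] solved the minimum cut problem with $n$ budgets by listing the $n$-optimal cuts of a convolution with reciprocal weights. Efficient cuts were counted in [9–11]; in particular, a connected graph with $q$ vertices has $O_n(q^{3n-1})$ Pareto optimal cuts [11]. In all these counts the exponent grows with $n$. Majority choice with linear criteria was considered in [12], and its computational complexity on implicitly given sets in [13–15]. We know of no earlier bounds of the kind below that are independent of $n$.

Throughout, the criteria are linear and nonnegative, and each of the $m$ elements has a positive cost in some criterion. Let $B$ bound the number of $(2+\varepsilon)$-optimal solutions of every scalar problem with positive weights on the given family. We prove the following.

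- Every majority efficient solution is $(2+\varepsilon)$-optimal for one of $(2B)^{O_\varepsilon(\log m)}$ convolutions. A randomized algorithm finds these convolutions using a subroutine that lists near-optimal scalar solutions (Theorem 2).
- The order of this exponent is best possible. Some families with $B\le m^2$ have $m^{\Omega(\log m)}$ majority efficient solutions (Theorem 3).
- A connected graph with $q$ vertices has at most $q^{10}$ majority efficient cuts. A list containing all of them can be produced in randomized polynomial time (Theorem 4).

The first result is useful when $B$ is small, as it is for cuts, cycles and circuits of regular matroids. It gives nothing for spanning trees or matchings. Our lists may also contain solutions that are not majority efficient, and recognizing those is hard even for cuts (Remark 2).

The proofs adapt several known tools. These are multiplicative weights [16], successive doubling of the optimum by raising the few near-optimal solutions [17], and random contraction [18]. Contraction of many edges of one class in a single phase appears in [19].

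## 2 Basic concepts

Put $N_n=\{1,\dots,n\}$, $n\ge 2$, and
$$\Lambda_n=\Big\{\lambda\in\mathbf R^n:\ \sum_i\lambda_i=1,\ \lambda_i>0,\ i\in N_n\Big\}.$$
All criteria are minimized. A vector $z$ *beats* a vector $y$ if
$$\sum_{i=1}^n \operatorname{sign}(z_i-y_i)<0 .$$
For a finite set $Y\subset\mathbf R^n_+$, let $M^n(Y)$ consist of the vectors of $Y$ that are beaten by no vector of $Y$.

Let $E$ be a set of $m\ge2$ elements, and let $X$ be a nonempty family of nonempty subsets of $E$, called *solutions*. For $w:E\to\mathbf R$ and $x\subseteq E$ write $w(x)=\sum_{e\in x}w(e)$. The criteria are given by costs $c_1,\dots,c_n:E\to\mathbf R_+$, and we always assume that
$$\sum_{i=1}^n c_i(e)>0\quad\text{for all } e\in E. \tag{1}$$
The vector of a solution $x$ is $y(x)=(c_1(x),\dots,c_n(x))$. It is nonzero by (1). The solution $x$ is *majority efficient* if $y(x)\in M^n(y(X))$. The set of such solutions is denoted by $M^n(X)$, and it may be empty. Different solutions with equal vectors are counted separately.

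For positive weights $w$ and $\alpha\ge1$ define
$$\operatorname{opt}(w)=\min_{x\in X}w(x),\qquad X_\alpha(w)=\{x\in X:\ w(x)\le\alpha\operatorname{opt}(w)\},$$
$$B_\alpha(X)=\max_{w>0}|X_\alpha(w)| .$$
The solutions in $X_\alpha(w)$ are called *$\alpha$-optimal*. The number $B_\alpha(X)$ depends only on the family and not on the criteria. For $\lambda\in\Lambda_n$ the convolution $c_\lambda=\sum_i\lambda_ic_i$ is a positive weight function, by (1).

We use majority efficiency mainly through the following inequality.

**Lemma 1.** *Let $y\in\mathbf R^n_+$, and let $\pi$ be a probability distribution on a finite collection of vectors $z\in\mathbf R^n_+$, none of which beats $y$. Put $A=\{i:\ y_i>0\}$ and*
$$\varphi_i=\begin{cases}\pi\{z:\ z_i\ge y_i\}&\text{if } i\in A,\\ \pi\{z:\ z_i>0\}&\text{if } i\notin A.\end{cases}$$
*Then*
$$\sum_{i\in A}(2\varphi_i-1)+\sum_{i\notin A}\varphi_i\ge0. \tag{2}$$

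**Proof.** The mean of $\operatorname{sign}(z_i-y_i)$ is at most $2\varphi_i-1$ for $i\in A$, and equals $\varphi_i$ for $i\notin A$. The sum of these means is nonnegative. Lemma 1 is proved.

The next statement shows what the weights of [6] achieve without any gap condition.

**Theorem 1.** *Let $Y\subset\mathbf R_+^n\setminus\{0\}$ be finite and $y\in M^n(Y)$. There is $\lambda\in\Lambda_n$ such that $\lambda\cdot y\le2\,\lambda\cdot z$ for all $z\in Y$.*

**Proof.** Let $\gamma$ be the least positive component occurring in $Y$, and let $A=\{i:\ y_i>0\}$. Take $\lambda_i=1/y_i$ for $i\in A$ and $\lambda_i=1/\gamma$ otherwise. Then $\lambda\cdot y=|A|$. For $z\in Y$, the number $\operatorname{sign}(z_i-y_i)$ is at most $2\lambda_iz_i-1$ if $i\in A$, and at most $\lambda_iz_i$ if $i\notin A$. Summation gives $0\le2\lambda\cdot z-|A|$. It remains to normalize $\lambda$. Theorem 1 is proved.

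**Example 1.** All three vectors $(k,k)$, $(k+1,0)$, $(0,k+1)$, $k\ge1$, are majority efficient. For every $\lambda\in\Lambda_2$ the first has value $k$, and one of the others has value at most $(k+1)/2$. So the factor 2 cannot be reduced.

## 3 Choosing weights for a given list

Theorem 1 needs the vector $y$. We now obtain almost the same conclusion without knowing $y$, when only a short list of competitors matters.

**Lemma 2.** *Let $0<\varepsilon\le1$, and let $Z\subset\mathbf R_+^n\setminus\{0\}$ be finite and nonempty. There is a random procedure, depending only on $Z$ and $\varepsilon$, that returns $u\in\mathbf R^n_+$ with the following properties.*

*(a) Always $u\cdot z\ge1$ for all $z\in Z$.*

*(b) If $y\in\mathbf R_+^n\setminus\{0\}$ is beaten by no vector of $Z$, then*
$$\Pr\{u\cdot y\le2+\varepsilon/4\}\ge(2|Z|)^{-C_1},$$
*where $C_1$ depends only on $\varepsilon$.*

*For fixed $\varepsilon$, the expected number of arithmetic operations is polynomial in $n$ and $|Z|$.*

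**Proof.** Put
$$\eta=\varepsilon/24,\qquad r=\lceil8/\eta\rceil,\qquad t=\lceil\eta^{-2}\ln(2|Z|)\rceil .$$
The procedure maintains a vector $v\in\mathbf R^n_+$ and counters $h(z)$, $z\in Z$. All of them are initially zero. The counters define
$$\Phi=\sum_{z\in Z}(1-\eta)^{h(z)},\qquad \pi(z)=(1-\eta)^{h(z)}/\Phi .$$

While some counter is below $t$, make the following step. Choose $i\in N_n$ uniformly. Then choose a threshold $\theta$ in one of these ways.

- With probability $1/2$, let $\theta$ be the least positive value of $z_i$ on $Z$, or $\infty$ if there is none.
- For each $j=0,1,\dots,r$, with probability $1/(2r+2)$, let $\theta=\theta_j$. Here $\theta_0=\infty$, and for $j\ge1$ the number $\theta_j$ is the largest $\theta$ with $\pi\{z:\ z_i\ge\theta\}\ge j/r$.

If $0<\theta<\infty$, add $1/\theta$ to $v_i$, and add 1 to the counter of every $z$ with $z_i\ge\theta$. Otherwise change nothing. When all counters have reached $t$, return $u=v/t$.

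The inequality $v\cdot z\ge h(z)$ is preserved by each step, which gives (a). Each $z$ has a positive component, so its counter increases with probability at least $1/(2n)$ at each step. Hence the expected number of steps is at most $2nt|Z|$.

To prove (b), fix $y$. At each step define $A$ and $\varphi_i$ as in Lemma 1 for the current distribution $\pi$.

A step with $i\notin A$ does not change $v\cdot y$. With probability at least $1/2$ it increases all counters with $z_i>0$. Thus it multiplies $\Phi$, on average, by at most $1-\eta\varphi_i/2$.

Call a step with $i\in A$ *correct* if it uses the option $\theta_j$ with $j=\lfloor r\varphi_i\rfloor$. In a correct step $\theta\ge y_i$, so $v\cdot y$ grows by at most 1. The counters that increase have $\pi$-measure at least $j/r\ge\varphi_i-1/r$. Thus $\Phi$ is multiplied by at most $1+\eta/r-\eta\varphi_i$.

Consider the *guided* procedure, which makes every step with $i\in A$ correctly and otherwise coincides with the original one. Let $S$ count its steps with $i\in A$, and put
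$$\kappa=\frac{1+\eta/2}{1+\eta/r}>1,\qquad W=\kappa^S\Phi .$$
The expected relative change of $W$ in one guided step is at most
$$\frac1n\Big(\sum_{i\in A}\big(\kappa(1+\eta/r-\eta\varphi_i)-1\big)-\frac\eta2\sum_{i\notin A}\varphi_i\Big)
\le-\frac{\eta}{2n}\Big(\sum_{i\in A}(2\varphi_i-1)+\sum_{i\notin A}\varphi_i\Big).$$
The right side is nonpositive by (2). Therefore $W$ is a nonnegative supermartingale with initial value $|Z|$. By the maximal inequality, with probability at least $1/2$ it always stays below $2|Z|$.

Up to and including the last step, some counter is at most $t$. Hence $\Phi\ge(1-\eta)^t$. Also
$$\ln\kappa\ge\frac\eta2-\frac{\eta^2}8-\frac\eta r\ge\frac\eta2\Big(1-\frac\eta2\Big).$$
On the event just described we therefore have, at all times,
$$S\le\frac{\ln(2|Z|)+t\eta/(1-\eta)}{\ln\kappa}\le2t\,\frac{\eta+1/(1-\eta)}{1-\eta/2}\le(2+6\eta)t=(2+\varepsilon/4)t. \tag{3}$$
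Since $A\ne\emptyset$, an infinite run almost surely has $S\to\infty$. So with probability at least $1/2$ the guided procedure stops and satisfies (3). In that case $u\cdot y\le S/t\le2+\varepsilon/4$.

Take a finite guided run with $S$ steps in $A$. Its probability in the original procedure equals its guided probability times $(2r+2)^{-S}$. The probability in (b) is thus at least $\frac12(2r+2)^{-3t}$. Since $t\le(\eta^{-2}+2)\ln(2|Z|)$, this is at least $(2|Z|)^{-C_1}$ for a suitable $C_1=C_1(\varepsilon)$.

Lemma 2 is proved.

## 4 Covering the majority efficient set by convolutions

Applied to all of $y(X)$, Lemma 2 is no better than complete search. We apply it instead to a sequence of short lists of near-optimal solutions.

**Theorem 2.** *For every $0<\varepsilon\le1$ there is a constant $C$ with the following property. Let $B\ge B_{2+\varepsilon}(X)$. For any number $n$ of nonnegative linear criteria satisfying (1), there is a set $\Lambda\subset\Lambda_n$ such that*
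$$M^n(X)\subseteq\bigcup_{\lambda\in\Lambda}X_{2+\varepsilon}(c_\lambda),\qquad |\Lambda|\le(2B)^{C\log_2m}. \tag{4}$$
*In particular,*
$$|M^n(X)|\le B\,(2B)^{C\log_2m}.$$

*Suppose that $B$ is known and that a subroutine lists $X_{2+\varepsilon}(w)$ for any positive $w$. Then a randomized algorithm finds such a set $\Lambda$, and lists the union in (4), with probability at least $1-2^{-m}$. It makes $(2B)^{O_\varepsilon(\log m)}$ calls to the subroutine and, in expectation, $n^{O(1)}(2B)^{O_\varepsilon(\log m)}$ arithmetic operations.*

**Proof.** We first describe one random trial. Put $J=\lceil\log_2(8m/\varepsilon)\rceil$. We construct positive weights $w_0,\dots,w_J$ such that
$$\operatorname{opt}(w_j)\ge2^j. \tag{5}$$
Start with $w_0\equiv1$. It satisfies (5), because solutions are nonempty. Given $w_j$, form the list
$$L_j=\{z\in X:\ w_j(z)<2^{j+1}\}.$$
By (5), $L_j\subseteq X_2(w_j)$. Hence $|L_j|\le B$, and one call to the subroutine finds $L_j$.

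Apply Lemma 2 to $y(L_j)$ with fresh random choices, and let $u^{(j)}$ be the result. If $L_j$ is empty, take $u^{(j)}=0$. Define
$$w_{j+1}=w_j+2^j\sum_{i=1}^nu_i^{(j)}c_i .$$
The weight of each solution in $L_j$ grows by at least $2^j$. Every other solution already has weight at least $2^{j+1}$. Thus (5) holds for $j+1$, whatever the random choices were.

The trial returns the normalization $\lambda\in\Lambda_n$ of the positive vector
$$\tilde\lambda=(\tau,\dots,\tau)+\sum_{j=0}^{J-1}2^ju^{(j)},\qquad \tau=\Big(\sum_ic_i(E)\Big)^{-1}.$$
For every $z\in X$ we have
$$\tilde\lambda\cdot y(z)\ge w_J(z)-|z|\ge2^J-m\ge(1-\varepsilon/8)2^J. \tag{6}$$

Now fix $x\in M^n(X)$. No vector of any list $y(L_j)$ beats $y(x)$. By Lemma 2, conditionally on all earlier choices, the inequality
$$u^{(j)}\cdot y(x)\le2+\varepsilon/4$$
holds with probability at least $(2B)^{-C_1}$. So it holds for all $j$ with probability at least $1/Q$, where $Q=(2B)^{C_1J}$. In that case
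$$\tilde\lambda\cdot y(x)\le1+(2+\varepsilon/4)(2^J-1)\le(2+\varepsilon/4)2^J. \tag{7}$$
Since $2+\varepsilon/4\le(2+\varepsilon)(1-\varepsilon/8)$, inequalities (6) and (7) give $x\in X_{2+\varepsilon}(c_\lambda)$.

Let $\Lambda$ consist of the results of $\lceil2mQ\rceil$ independent trials. There are at most $2^m$ solutions. The probability that some majority efficient solution is missed is therefore at most $2^me^{-2m}\le2^{-m}$. Finally, $J=O_\varepsilon(\log m)$ and $m\le(2B)^{\log_2m}$. This gives the stated bounds on $|\Lambda|$ and on the work.

Theorem 2 is proved.

Gurjar and Vishnoi [20] proved that a regular matroid with $m$ positively weighted elements has at most $m^{O(\alpha^2)}$ circuits whose weight is within a factor $\alpha$ of the minimum. Taking $\varepsilon=1$ in Theorem 2, we obtain the following.

**Corollary 1.** *Let $X$ be the family of circuits of a regular matroid on $m$ elements, for example the family of cycles of an undirected graph. For any number of nonnegative linear criteria satisfying (1), we have $|M^n(X)|\le m^{O(\log m)}$.*

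**Remark 1.** Some assumption on the scalar problems is unavoidable. If all criteria equal $w$, then $M^n(X)=X_1(w)$. So any bound valid for all criteria is at least $B_1(X)$. For spanning trees, paths and perfect matchings this number can be exponential.

## 5 Sharpness of the exponent

One might expect polynomially many near-optimal scalar solutions to imply polynomially many majority efficient solutions. The next theorem shows that this is false.

**Theorem 3.** *Let $\alpha\ge1$, and let $K>60\alpha$ be an integer. For every sufficiently large multiple $L$ of 20 and every integer $b\ge1$, there is a problem with $m=LbK^L$ elements and $n=Lb$ criteria whose costs lie in $\{0,1\}$ and satisfy (1), such that*
$$B_\alpha(X)\le m2^b,\qquad |M^n(X)|\ge\tfrac1{60}\big\lfloor e^{Lb/80}\big\rfloor .$$

**Proof.** We use two standard random constructions on the set $N_n$.

First, there is a binary linear code $G\subset\mathbf F_2^n$ of dimension $n/4+1$ in which every nonzero word has weight at least $n/5$. This is the Gilbert–Varshamov argument. The binary entropy of $1/5$ is less than $0.73$. Hence a random linear map $\mathbf F_2^{n/4+1}\to\mathbf F_2^n$ sends some nonzero vector to a word of weight below $n/5$ with probability at most $2^{n/4+1}2^{-0.27n}$. This is less than 1 for large $n$.

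Since $\dim G\le Lb$, we can choose subspaces
$$\{0\}=G_0\subseteq G_1\subseteq\dots\subseteq G_L=G,\qquad |G_l/G_{l-1}|\le2^b .$$

Second, there is a family $\mathcal H$ of at least $\frac1{60}\lfloor e^{n/80}\rfloor$ subsets of $N_n$, each of size $n/10$, such that any 60 of them leave fewer than $n/4$ indices uncovered. To obtain it, divide $N_n$ into groups of ten. Form a random set by choosing one index from each group. Such a set avoids a fixed set $S$ with $|S|\ge n/4$ with probability at most $e^{-|S|/10}\le e^{-n/40}$.

Take $F=\lfloor e^{n/80}\rfloor$ independent random sets. The probability that 60 of them avoid a common such $S$ is at most
$$2^nF^{60}e^{-3n/2}\le2^ne^{-3n/4}<1 .$$
Fix an outcome in which this does not happen. In particular, no set occurs 60 times. Removing repetitions gives $\mathcal H$.

Now put $V=\{1,\dots,K^L\}$ and $E=N_n\times V$. For $l=1,\dots,L$, divide $V$ into consecutive intervals of length $K^{l-1}$, called *blocks of level $l$*. The family $X$ consists of

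- the *large* solutions $H\times V$, where $H\in\mathcal H$;
- the solutions $\operatorname{supp}(g)\times I$ of *level $l$*, where $1\le l\le L$, $g\in G_l\setminus\{0\}$, and $I$ is a block of level $l$.

The cost $c_i$ equals 1 on $\{i\}\times V$ and 0 elsewhere.

*Every large solution is majority efficient.* Let $x=H\times V$. Another large solution $H'\times V$ is better than $x$ in the criteria of $H\setminus H'$ and worse in those of $H'\setminus H$. These two sets have equal size. A solution $\operatorname{supp}(g)\times I$ can be better than $x$ only in the $n/10$ criteria of $H$. It is worse in the criteria of $\operatorname{supp}(g)\setminus H$, and there are at least $n/5-n/10=n/10$ of them. Thus nothing beats $x$.

*Every scalar problem has few $\alpha$-optimal solutions.* Fix positive weights $w$.

Suppose that 60 large solutions are $\alpha$-optimal. Let $U$ be the union of the corresponding members of $\mathcal H$. Vanishing outside $U$ imposes fewer than $n/4$ linear conditions on $G$. So some nonzero $g\in G_L$ has $\operatorname{supp}(g)\subseteq U$, and
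$$w(\operatorname{supp}(g)\times V)\le60\alpha\operatorname{opt}(w).$$
The set $V$ consists of $K$ blocks of level $L$. One of them gives a solution of weight at most $60\alpha\operatorname{opt}(w)/K<\operatorname{opt}(w)$, which is impossible.

Next fix a block $I$ of level $l$. Suppose that more than $2^b$ solutions $\operatorname{supp}(g)\times I$ of this level are $\alpha$-optimal. Two of their words, $g\ne g'$, lie in one coset of $G_{l-1}$. Then $g''=g-g'$ is a nonzero word of $G_{l-1}$, so $l\ge2$. Its support is contained in $\operatorname{supp}(g)\cup\operatorname{supp}(g')$. Hence
$$w(\operatorname{supp}(g'')\times I)\le2\alpha\operatorname{opt}(w).$$
The block $I$ consists of $K$ blocks of level $l-1$. One of them gives a solution of weight at most $2\alpha\operatorname{opt}(w)/K<\operatorname{opt}(w)$, which is again impossible.

There are at most $2K^L$ blocks of all levels. Consequently
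$$|X_\alpha(w)|\le59+2K^L2^b\le m2^b .$$

Theorem 3 is proved.

**Corollary 2.** *For every fixed $\alpha\ge1$ and infinitely many $m$, there is a problem with $B_\alpha(X)\le m^2$, with $O(\log^2m)$ criteria, and with $m^{\Omega_\alpha(\log m)}$ majority efficient solutions. Covering these solutions by sets $X_\alpha(w)$ requires $m^{\Omega_\alpha(\log m)}$ positive weight functions $w$, even if they need not be convolutions of the criteria.*

Indeed, fix $K$ and take $b=L$. Then $\log m=\Theta(L)$ and $m2^b\le m^2$. Each set $X_\alpha(w)$ contains at most $m^2$ solutions.

More generally, let $L\le b\le2^L$ and $B=m2^b$. Then $\log m=\Theta(L)$ and $\log B=\Theta(b)$, so Theorem 3 gives $B^{\Omega(\log m)}$ majority efficient solutions. Thus the exponent in Theorem 2 has the correct order throughout this range of $B$.

## 6 Majority efficient cuts

Let $E$ be the edge set of a connected undirected graph with $q$ vertices and no loops. Let $X$ be the family of its cuts. A cut is the set of edges joining the two classes of a partition of the vertices into two nonempty sets.

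**Example 2.** Take the complete graph, with the indicator of each edge as a separate criterion. No cut contains another, so all $2^{q-1}-1$ cuts are Pareto optimal. Hence the Pareto set has no polynomial bound independent of $n$.

For majority choice there is such a bound.

**Theorem 4.** *For any number of nonnegative linear criteria satisfying (1), a connected graph with $q$ vertices has at most $q^{10}$ majority efficient cuts. Moreover, there is a randomized algorithm, using polynomially many arithmetic operations in $q$, $m$ and $n$, that outputs one cut, and outputs each majority efficient cut with probability at least $q^{-10}$.*

**Proof.** The algorithm contracts edges, keeping parallel edges and deleting loops. Suppose that the current graph has $k$ vertices. If $k\le33$, output a uniformly random cut of this graph.

If $k\ge34$, perform a *phase*. Call a criterion *active* if it is positive on some edge of the current graph. An active criterion exists by (1). Choose an active criterion $i$ uniformly, and put $t=\lceil0.15k\rceil$. Repeatedly choose an edge with probability proportional to its cost $c_i$ and contract it. End the phase after $t$ contractions, or earlier if no edge of positive cost $c_i$ remains.

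Every phase reduces the number of vertices and leaves at least two of them. So the algorithm is polynomial.

Fix a majority efficient cut $x$. We say that $x$ *survives* as long as none of its edges has been contracted. We prove the following assertion by induction on $k$: if $x$ survives in a current graph with $k$ vertices, then the algorithm started from this graph outputs $x$ with probability at least $k^{-10}$.

For $2\le k\le33$ this follows from $2^{k-1}\le k^{10}$.

Let $k\ge34$. Put $\mu=t/k$ and $R=(1-\mu)^{-10}$. Then $0.15\le\mu\le0.18$, and
$$R\Big(\frac12-2\mu\Big)\ge1,\qquad 2\le R\le10. \tag{8}$$
To check this, note that $0.85^{10}<0.2$ and $0.13<0.82^{10}<0.14$. These estimates give the bounds on $R$. They also give $(1-\mu)^{10}\le1/2-2\mu$ at both ends of the interval, and convexity gives it in between.

Each vertex $v$ of the current graph defines a cut $\delta(v)$ of the original graph, and this cut does not beat $x$. Apply Lemma 1 to $y(x)$ and the uniform distribution on these $k$ cuts. Put
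$$g_i=\begin{cases}2\varphi_i-1&\text{if }c_i(x)>0,\\ \varphi_i&\text{if }c_i(x)=0.\end{cases}$$
For an inactive criterion we have $c_i(x)=0$ and $g_i=0$. Hence (2) gives
$$\sum_{i\text{ active}}g_i\ge0. \tag{9}$$

Let $P_i$ be the probability of outputting $x$, given that criterion $i$ is chosen for the present phase. We claim that
$$k^{10}P_i\ge1+\frac R2\,g_i . \tag{10}$$

*Case 1: $c_i(x)>0$.* At the start of the phase there are $h=\varphi_ik$ vertices $v$ with $c_i(\delta(v))\ge c_i(x)$. After $s$ contractions, at least $h-2s$ of them have not been merged with any other vertex, and their cuts are unchanged. The total cost of the remaining edges is then at least $(h-2s)c_i(x)/2$. If $h>2t$, the cut $x$ therefore survives the phase with probability at least
$$\prod_{s=0}^{t-1}\Big(1-\frac2{h-2s}\Big)=\frac{h-2t}h\ge\varphi_i-2\mu .$$
If $h\le2t$, the lower bound $\varphi_i-2\mu$ is trivial.

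While $x$ survives, an edge of positive cost $c_i$ remains. So a phase that $x$ survives consists of exactly $t$ contractions. By the induction hypothesis and (8),
$$k^{10}P_i\ge R(\varphi_i-2\mu)=\frac R2(2\varphi_i-1)+R\Big(\frac12-2\mu\Big)\ge1+\frac R2\,g_i .$$

*Case 2: $c_i(x)=0$.* Now $x$ certainly survives the phase. If the phase makes $t$ contractions, the induction hypothesis bounds the conditional probability of outputting $x$, multiplied by $k^{10}$, from below by
$$R\ge1+\frac R2\ge1+\frac R2\,\varphi_i .$$
Suppose that it stops after $s<t$ contractions. Then each of the $\varphi_ik$ vertices with $c_i(\delta(v))>0$ has been merged with another vertex. Thus $s\ge\varphi_ik/2$, and the corresponding lower bound is
$$(1-s/k)^{-10}\ge1+\frac{10s}k\ge1+5\varphi_i\ge1+\frac R2\,\varphi_i .$$

This proves (10). Averaging (10) over the active criteria and using (9) completes the induction.

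The events that different cuts are output are disjoint. Hence $|M^n(X)|\le q^{10}$.

Theorem 4 is proved.

**Corollary 3.** *Under the conditions of Theorem 4, a list containing all majority efficient cuts can be constructed in polynomial time with probability at least $1-1/q$. If some cut beats every other cut, it can be found with the same guarantees.*

Indeed, it is enough to make $\lceil11q^{10}\ln q\rceil$ independent runs. If a cut beats all other cuts and is on the list, pairwise comparisons within the list identify it.

**Remark 2.** When $n$ is part of the input, deciding whether a given cut is majority efficient is coNP-complete. Membership in coNP is clear. For hardness we encode a cut problem with many budgets (compare [8]).

Take a formula in conjunctive normal form with three distinct literals in each clause. Join two vertices $a$ and $a'$ by a separate path of length two for each variable. Label the two edges of this path by the two literals of the variable. Attach a pendant edge $e_0$ at $a$.

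For each variable introduce a criterion with cost 1 on its two edges and cost $3/2$ on $e_0$. For each clause introduce a criterion with cost 1 on the edges of its literals and cost $5/2$ on $e_0$. All unspecified costs are zero. If this gives $d$ criteria, add $d-1$ further criteria with cost 0 on $e_0$ and cost 1 on every other edge.

A cut containing $e_0$ cannot beat the cut $\{e_0\}$. A cut avoiding $e_0$ is worse in the last $d-1$ criteria and is tied in none. It therefore beats $\{e_0\}$ exactly when it is better in all of the first $d$ criteria. This means that it separates $a$ from $a'$, contains one literal of each variable, and contains at most two literals of each clause. Regarding its literals as false, we see that such a cut exists exactly when the formula is satisfiable.

**Remark 3.** A cycle with $q$ vertices and unit costs in every criterion has $\binom q2$ majority efficient cuts. So the best possible exponent in Theorem 4 lies between 2 and 10. We have not determined it.
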